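# Epsilon Best Arm Identification in Graph Bandits under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when to stop in ε-best arm identification with $K$ Gaussian arms whose means are smooth on a graph, if the samples come from an arbitrary and unknown adaptive rule. General-purpose stopping rules for structured bandits use thresholds that grow linearly with $K$. We construct a δ-correct rule with threshold $\log(K^2/\delta)+O_\eta(\log\log t)$, where $\eta\in(0,1]$ is a parameter. It applies to every closed convex, even, shift-invariant and submodular measure of smoothness. This includes spectral, total-variation, $p$-Laplacian, Lipschitz and hypergraph constraints. With high probability, the rule has stopped once the information collected against the model, dilated by $O(1/\eta)$, exceeds a level that is logarithmic in $K$ and equivalent to $(1+\eta)^3\log(1/\delta)$ as $\delta\to0$. Some dilation is necessary. We also prove a dichotomy for constraints obtained by repeating one local seminorm. If its kernel is described by equalities between arms, a logarithmic level suffices. Otherwise, for $\varepsilon>0$, some models require a level linear in $K$, whatever the dilation.

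## 1 Introduction

In a *Gaussian bandit problem* $\boldsymbol\mu\in\mathbb R^K$, a *sampling rule* selects an arm $A_t\in[K]$ from past observations and receives $Y_t=\mu_{A_t}+\xi_t$, where the $\xi_t$ are independent standard Gaussians. We write $N_a(t)$ for the number of pulls of arm $a$ up to time $t$. A *stopping rule* observes the pairs $(A_t,Y_t)$, stops at a time $\tau$, and names an arm $i$. The answer should be *ε-optimal*: $\mu_i\ge\max_a\mu_a-\varepsilon$. We call the stopping rule *δ-correct* on a model $\mathcal M\subseteq\mathbb R^K$ if it stops with a wrong answer with probability at most δ, for every $\boldsymbol\mu\in\mathcal M$ and **every sampling rule**.

This form of correctness underlies Track-and-Stop [Garivier and Kaufmann, 2016; 2019]. It separates the design of sampling from that of stopping, and it applies to data gathered for another purpose, such as the logs of a recommender system. Without structure it is cheap. Each comparison involves two arms, so the likelihood ratio only has to cross a threshold close to $\log(K/\delta)$.

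With structure, a comparison can involve all the arms. The available general thresholds then contain a term linear in $K$ [Magureanu *et al.*, 2014; Degenne and Koolen, 2019; Kaufmann and Koolen, 2021], or in the dimension of a linear model [Jedra and Proutiere, 2020]. This term multiplies the characteristic time of the problem. For large sets of arms it can cancel the benefit of the structure.

The difficulty is visible in *spectral bandits* [Valko *et al.*, 2014], where

$$\boldsymbol\mu^{\mathsf T}\mathcal L\boldsymbol\mu\le R \tag{1}$$

for a graph Laplacian $\mathcal L$. [Kocák and Garivier, 2021] computed the characteristic time of this model and proposed to compare the structured likelihood ratio with the unstructured threshold $\log(2t(K-1)/\delta)$. We will see that this rule is not δ-correct. It does raise a basic question: can a stopping rule exploit the graph while keeping a threshold logarithmic in $K$?

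For fixed designs, linear estimators give dimension-free intervals in any convex model [Donoho, 1994]. [Thaker *et al.*, 2022] use Laplacian-regularized least squares, with an effective number of plays, in an elimination algorithm analyzed for cyclic sampling. For arbitrary adaptive designs, the analogous question in kernel regression [Vakili *et al.*, 2021] has a negative answer in the worst case over kernels [Lattimore, 2023; Hu and Simchi-Levi, 2026].

In this work we answer the question positively, up to a constant dilation of the model, for a class of graph constraints that need not be quadratic. We also determine which local constraints allow such an answer. Section 2 introduces the benchmark and shows that a dilation cannot be avoided. Section 3 contains the main result, which turns any adaptive sample path into *virtual pulls* of each arm. Section 4 proves the dichotomy, and Section 5 gives the algorithm.

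Predictable weights are a known remedy for adaptive bias [Deshpande *et al.*, 2018; Khamaru *et al.*, 2021]. Ours combine three classical tools: the submodularity of capacities [Choquet, 1954], the greedy vector of [Edmonds, 1970], and the truncation method of [Maz'ya, 2011].

## 2 The Complexity of Stopping for Graph Bandits

### 2.1 Graph Smoothness

We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, $\boldsymbol e_a$ for the basis vectors, and $\|\boldsymbol h\|_{\boldsymbol N}^2\triangleq\sum_aN_ah_a^2$. Scalars are identified with constant vectors.

**Definition 1.** A *graph energy* is a lower semicontinuous convex function $E:\mathbb R^K\to[0,\infty]$ such that $E(0)=0$, $E(-\boldsymbol h)=E(\boldsymbol h+s)=E(\boldsymbol h)$ for $s\in\mathbb R$, and

$$E(\boldsymbol f\wedge\boldsymbol g)+E(\boldsymbol f\vee\boldsymbol g)\le E(\boldsymbol f)+E(\boldsymbol g). \tag{2}$$

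Its model is $\mathcal M\triangleq\{E\le1\}$. The *dilation* of the model by $c$ is $c\mathcal M$.

The main examples are

$$E(\boldsymbol h)=\sum_e\varphi_e\Big(\max_{a\in e}h_a-\min_{a\in e}h_a\Big),$$

where $e$ ranges over the edges of a graph or hypergraph, and $\varphi_e:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous and zero at zero. On each edge, the oscillations of $\boldsymbol f\wedge\boldsymbol g$ and $\boldsymbol f\vee\boldsymbol g$ have no larger sum and no larger maximum than those of $\boldsymbol f$ and $\boldsymbol g$. Convexity then gives (2).

The choice $\varphi_e(x)=w_ex^p/R$ gives total variation for $p=1$ and the spectral constraint (1) for $p=2$. In the latter case, dilating by $c$ replaces $R$ by $c^2R$. Taking $\varphi_e$ zero on an interval and infinite beyond it gives Lipschitz bandits on any finite metric space.

We use two consequences of the definition. First, (2) with a constant vector $s$ reads

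$$E(\boldsymbol h\wedge s)+E\big((\boldsymbol h-s)_+\big)\le E(\boldsymbol h). \tag{3}$$

In particular, $\mathcal M$ is stable under clipping. Second,

$$\boldsymbol f\in s\mathcal M,\ \ \boldsymbol g\in s'\mathcal M\quad\Longrightarrow\quad\boldsymbol f\pm\boldsymbol g,\ \ \boldsymbol f\wedge\boldsymbol g\in(s+s')\mathcal M. \tag{4}$$

For the minimum, convexity bounds the energies of $\boldsymbol f/(s+s')$ and $\boldsymbol g/(s+s')$ by $s/(s+s')$ and $s'/(s+s')$, and (2) applies.

### 2.2 Evidence and Characteristic Time

**Definition 2.** The **evidence** carried by an allocation $\boldsymbol N$ against the model $c\mathcal M$ is

$$Z^c(\boldsymbol\mu,\boldsymbol N)\triangleq\max_i\min_{j\ne i}Z^c_{i,j}(\boldsymbol\mu,\boldsymbol N),\qquad Z^c_{i,j}(\boldsymbol\mu,\boldsymbol N)\triangleq\inf_{\substack{\boldsymbol\lambda\in c\mathcal M\\ \lambda_j>\lambda_i+\varepsilon}}\frac{\|\boldsymbol\mu-\boldsymbol\lambda\|_{\boldsymbol N}^2}{2}.$$

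The characteristic time is given by $T_c^*(\boldsymbol\mu)^{-1}\triangleq\sup_{\boldsymbol\omega}Z^c(\boldsymbol\mu,\boldsymbol\omega)$, where $\boldsymbol\omega$ ranges over the simplex.

For the spectral model and $c=1$, this is the game of [Kocák and Garivier, 2021], with a strict inequality in the definition of the alternatives. The evidence depends on the true means, so the learner does not observe it.

**Remark.** *Their rule, read with empirical means in place of $\boldsymbol\mu$, stops when $Z^1$ exceeds $\log(2t(K-1)/\delta)$. Fix $\varepsilon>0$. Join $K-1$ arms of mean $0$ by very heavy edges and add an isolated arm of mean $2\varepsilon$. Every problem in the model is nearly constant on the first $K-1$ arms. After one pull of each arm, all the statistics are therefore at least about $\chi^2_{K-2}/2$. As $K\to\infty$, with probability tending to one, the rule stops immediately and the empirical best arm that it returns is not ε-optimal.*

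A standard change of measure shows that the evidence limits every stopping rule.

**Proposition 1.** *For a δ-correct rule, a problem $\boldsymbol\mu\in\mathcal M$, and a sequence of pulls fixed in advance,*

$$\mathbb P_{\boldsymbol\mu}(\tau\le t)\le K\exp\Big(-\Big(\sqrt{\log(1/\delta)}-\sqrt{Z^1(\boldsymbol\mu,\boldsymbol N(t))}\Big)_+^2\Big).$$

*Proof.* Put $\ell=\log(1/\delta)$ and assume $Z^1<\ell$. Fix $i$ and a problem $\boldsymbol\lambda\in\mathcal M$ in which $i$ is not ε-optimal, with $D=\|\boldsymbol\mu-\boldsymbol\lambda\|^2_{\boldsymbol N(t)}/2<\ell$. Under $\boldsymbol\lambda$, the rule answers $i$ by time $t$ with probability at most δ, and the likelihood ratio has $q$-th moment $e^{q(q-1)D}$. By Hölder's inequality, the same event has probability at most

$$\inf_{q>1}\delta^{1-1/q}e^{(q-1)D}=e^{-(\sqrt\ell-\sqrt D)^2}$$

under $\boldsymbol\mu$. Let $D$ decrease to $\min_{j\neq i}Z^1_{i,j}\le Z^1$ and sum over $i$. □

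With $c=1$, this bound cannot be matched up to logarithmic terms. The argument is the usual mixture bound of signal detection [Ingster and Suslina, 2003].

**Proposition 2.** *Fix $\varepsilon>0$ and $\delta\in(0,1/3)$. For all large $K$, there are a spectral model and a fixed sequence of $t\le2K^2$ pulls with the following property. For every δ-correct rule, some $\boldsymbol\mu\in\mathcal M$ satisfies $Z^1(\boldsymbol\mu,\boldsymbol N(t))\ge K^{1/4}$ and $\mathbb P_{\boldsymbol\mu}(\tau\le t)\le3\delta$.*

*Proof.* Take a star with center $o$ and leaves $0,1,\dots,d$. Set $u=d^{-5/6}$ and

$$E(\boldsymbol h)=\frac{(h_0-h_o)^2}{4\varepsilon^2}+\sum_{k=1}^d\frac{(h_k-h_o)^2}{du^2}.$$

Pull the center $d^2$ times and each leaf $k\ge1$ exactly $d$ times. Let $\mu_o=\mu_0=0$ and $\mu_k=\pm u$ for $k\geq1$.

Consider the answer $o$ and $\boldsymbol\lambda\in\mathcal M$. If $\lambda_k>\lambda_o+\varepsilon$ for some $k\ge1$, then $\|\boldsymbol\mu-\boldsymbol\lambda\|^2_{\boldsymbol N}=\Omega(d)$. If $\lambda_0>\lambda_o+\varepsilon$, then $\sum_{k\ge1}(\lambda_k-\lambda_o)^2\le\frac34du^2$, and the triangle inequality gives $\|\boldsymbol\mu-\boldsymbol\lambda\|^2_{\boldsymbol N}=\Omega(d^2u^2)=\Omega(d^{1/3})$. This proves the bound on $Z^1$.

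The problems $\pm2\varepsilon\boldsymbol e_0\in\mathcal M$ generate the same law $P$ for the data and share no ε-optimal arm. Hence $P(\tau\le t)\le2\delta$. The uniform mixture over the signs of $\boldsymbol\mu$ has $\chi^2$-divergence $\cosh(du^2)^d-1\to0$ from $P$. Some choice of signs therefore satisfies the claim. □

## 3 Stopping Problem with Graph Structure

Our main result shows that a dilation independent of the graph removes this obstacle, for all sampling rules at once. For $\eta\in(0,1]$, define

$$\beta(t,\delta)\triangleq\log\frac{110\,K^2\,(\log_2 4t)^4}{\eta^5\,\delta}.$$

**Theorem 3.** *Let $\mathcal M$ be the model of a graph energy. Let $\varepsilon\ge0$, $\delta\in(0,1)$, $\eta\in(0,1]$ and $c=86/\eta$. There is a stopping rule, δ-correct on $\mathcal M$, with the following property. For every $\boldsymbol\mu\in\mathcal M$, every sampling rule and every $\rho\in(0,1)$, with probability at least $1-\rho$,*

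$$\tau\le\inf\Big\{t\ge1:\ Z^c(\boldsymbol\mu,\boldsymbol N(t))>(1+\eta)^3\Big(\sqrt{\beta(t,\delta)}+\sqrt{\beta(t,\rho)}\Big)^2\Big\}. \tag{5}$$

The bound involves the counts actually realized on the sample path. It requires no forced exploration and no convergence of the proportions, and it holds when $t$ is much smaller than $K$. The proof only uses that the noise is conditionally 1-sub-Gaussian.

We build the estimators in Section 3.1 and the rule in Section 3.2, and prove the theorem in Section 3.3.

### 3.1 Virtual Pulls

**Definition 3.** A *counter* $(a,\alpha,n)$ consists of an arm $a$, an accuracy $\alpha>0$ and a target $n>0$. Its *capacity* at $\boldsymbol N\in\mathbb N^K$ is

$$\kappa(\boldsymbol N)\triangleq\min\big\{\boldsymbol N^{\mathsf T}\boldsymbol h+nE(\alpha\boldsymbol h):\ \boldsymbol h\in[0,1]^K,\ h_a=1\big\}.$$

The counter gives the $s$-th observation the weight

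$$q_s\triangleq\min\{\kappa(\boldsymbol N(s)),n\}-\min\{\kappa(\boldsymbol N(s-1)),n\}.$$

It is *full* at time $t$ if $\kappa(\boldsymbol N(t))\ge n$. Its *estimate* is then $X\triangleq\frac1n\sum_{s\le t}q_sY_s$.

The minimum exists by lower semicontinuity. We have $\kappa(0)=0$ and $0\le\kappa(\boldsymbol N+\boldsymbol e_b)-\kappa(\boldsymbol N)\le1$. Hence $q_s\in[0,1]$, and a counter that is full at time $t$ has $\sum_{s\le t}q_s=n\le t$. The weight $q_s$ depends only on $A_1,\dots,A_s$, so it is fixed before $\xi_s$ is drawn.

We think of $q_s$ as a fraction of a pull of arm $a$. The next lemma says that no set of observations receives more weight than its own capacity.

**Lemma 4.** *For every finite set $S$ of times, $\sum_{s\in S}q_s\le\kappa\big(\sum_{s\in S}\boldsymbol e_{A_s}\big)$.*

*Proof.* Let $\boldsymbol N\le\boldsymbol N'$. Let $\boldsymbol f$ be a minimizer for $\boldsymbol N'$ and $\boldsymbol g$ a minimizer for $\boldsymbol N+\boldsymbol e_b$. Then

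$$\begin{aligned}(\boldsymbol N'+\boldsymbol e_b)^{\mathsf T}(\boldsymbol f\wedge\boldsymbol g)+\boldsymbol N^{\mathsf T}(\boldsymbol f\vee\boldsymbol g)&=\boldsymbol N^{\mathsf T}(\boldsymbol f+\boldsymbol g)+(\boldsymbol N'-\boldsymbol N+\boldsymbol e_b)^{\mathsf T}(\boldsymbol f\wedge\boldsymbol g)\\&\le\boldsymbol N'^{\mathsf T}\boldsymbol f+(\boldsymbol N+\boldsymbol e_b)^{\mathsf T}\boldsymbol g.\end{aligned}$$

Both $\boldsymbol f\wedge\boldsymbol g$ and $\boldsymbol f\vee\boldsymbol g$ are feasible. Adding $n$ times (2), applied to $\alpha\boldsymbol f$ and $\alpha\boldsymbol g$, gives

$$\kappa(\boldsymbol N'+\boldsymbol e_b)-\kappa(\boldsymbol N')\le\kappa(\boldsymbol N+\boldsymbol e_b)-\kappa(\boldsymbol N).$$

For $s\in S$, take $b=A_s$, $\boldsymbol N'=\boldsymbol N(s-1)$ and $\boldsymbol N=\sum_{r\in S,\,r<s}\boldsymbol e_{A_r}$. The left side is at least $q_s$, and the right sides telescope. □

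A counter therefore provides either an estimate with small bias, or a smooth perturbation that the data barely see.

**Lemma 5.** *Consider a counter $(a,\alpha,n)$ at time $t$.*

1. *If it is full, then $\big|\frac1n\sum_{s\le t}q_s\mu_{A_s}-\mu_a\big|\le2\alpha$ for every $\boldsymbol\mu\in\mathcal M$.*
2. *Otherwise, some $\boldsymbol h\in[0,1]^K$ satisfies $h_a=1$, $\alpha\boldsymbol h\in\mathcal M$ and $\boldsymbol N(t)^{\mathsf T}\boldsymbol h<n$.*

*Proof.* For the second claim, take the minimizer in Definition 3.

For the first, let $\boldsymbol g=\boldsymbol\mu-\mu_a$ and cut it into the slices

$$\boldsymbol g^k=\big(\boldsymbol g-(k-1)\alpha\big)_+\wedge\alpha,\qquad k\ge1.$$

Repeated use of (3) gives $\sum_kE(\boldsymbol g^k)\le E(\boldsymbol\mu)\le1$. Let $S_k=\{s\le t:g_{A_s}\ge k\alpha\}$. The vector $1-\boldsymbol g^k/\alpha$ is feasible in Definition 3 and vanishes at $A_s$ for every $s\in S_k$. Lemma 4 thus gives $\sum_{s\in S_k}q_s\le nE(\boldsymbol g^k)$. Since $g_{A_s}\le\alpha\big(1+\#\{k:s\in S_k\}\big)$, we obtain

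$$\sum_{s\le t}q_sg_{A_s}\le\alpha\Big(n+n\sum_kE(\boldsymbol g^k)\Big)\le2\alpha n.$$

The same argument applies to $-\boldsymbol\mu$. □

### 3.2 Certificates

Let $n_k\triangleq\frac12(1+\eta)^{k-1}$ for $k\ge1$. A *test* is an ordered pair of counters $(i,\alpha,n_k)$, $(j,\alpha,n_l)$ such that $i\ne j$, $\alpha\in\{2^m:m\in\mathbb Z\}$, and

$$\alpha\ge\frac{\eta\sigma}{40},\qquad\text{where}\quad\sigma^2\triangleq\frac1{n_k}+\frac1{n_l}. \tag{6}$$

The test is *ready* when both counters are full, and we then denote their estimates by $X_i$ and $X_j$. Its critical value is

$$z_\delta\triangleq\sqrt{2\log\frac{110\,K^2k^2l^2}{\eta\delta}}\ \ge1.$$

If the test is ready at time $t$, then $n_k,n_l\le t$. Since $\log_2(1+\eta)\ge\eta$, this gives $k,l\le\log_2(4t)/\eta$, and so

$$z_\delta\le\sqrt{2\beta(t,\delta)}. \tag{7}$$

Let $D_{i,j}\triangleq\sup\{h_j-h_i:\boldsymbol h\in\mathcal M\}$. The pair $(i,j)$ is *certified* if $D_{i,j}\le\varepsilon$, or if one of its ready tests satisfies

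$$X_i-X_j+\varepsilon\ge\sigma z_\delta+5\alpha. \tag{8}$$

The rule of Theorem 3 stops as soon as some arm $i$ has all its pairs $(i,j)$ certified, and it answers $i$.

**Lemma 6.** *For every $\boldsymbol\mu\in\mathcal M$, sampling rule and $\rho\in(0,1)$, with probability at least $1-\rho$, every test that ever becomes ready satisfies*

$$|X_i-X_j-(\mu_i-\mu_j)|\le\sigma z_\rho+5\alpha.$$

*Proof.* Fix a test, with weights $q_s$ and $q_s'$, and let $v_s=q_s/n_k-q'_s/n_l$. The weights lie in $[0,1]$, so on every path

$$\sum_sv_s^2\le\sum_s\frac{q_s}{n_k^2}+\sum_s\frac{q'_s}{n_l^2}\le\sigma^2.$$

For each real $u$, the process $\exp\big(\sum_{s\le t}(uv_s\xi_s-u^2v_s^2/2)\big)$ is a nonnegative supermartingale. Ville's inequality gives

$$\mathbb P\Big(\exists t:\sum_{s\le t}v_s\xi_s>\sigma z_\rho+\alpha\Big)\le e^{-(z_\rho+\alpha/\sigma)^2/2}\le e^{-z_\rho^2/2}e^{-\alpha/\sigma}.$$

By (6), the sum of $e^{-\alpha/\sigma}$ over the allowed values of α is at most $\sum_{r\ge1}e^{-r\eta/40}\le40/\eta$. The sum of the probabilities over all tests is then at most $\frac{40}{110}(\pi^2/6)^2\rho\le\rho$. Exchanging the two counters yields another test, so deviations of both signs are covered. Lemma 5 bounds the total bias by $4\alpha$. □

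### 3.3 Proof of Theorem 3

On the event of Lemma 6 with $\rho=\delta$, every certified pair satisfies $\mu_j\le\mu_i+\varepsilon$. The rule is therefore δ-correct.

Now work on the event of Lemma 6 with a general ρ. Fix a time $t$ and a pair $(i,j)$ that is not certified at time $t$. Write $\boldsymbol N=\boldsymbol N(t)$, and let $B$ be the level in (5). It suffices to show $Z^c_{i,j}(\boldsymbol\mu,\boldsymbol N)\le B$. We will construct

$$\boldsymbol\lambda\in(c-1)\mathcal M\quad\text{with}\quad\lambda_j\ge\lambda_i+\varepsilon\quad\text{and}\quad\tfrac12\|\boldsymbol\mu-\boldsymbol\lambda\|_{\boldsymbol N}^2\le B. \tag{9}$$

This is enough. Indeed $D_{i,j}>\varepsilon\ge0$, so adding an arbitrarily small multiple of a suitable element of $\mathcal M$ makes the inequality between $\lambda_j$ and $\lambda_i+\varepsilon$ strict.

Let $\Gamma=\mu_i-\mu_j+\varepsilon$. If $\Gamma\le0$, take $\boldsymbol\lambda=\boldsymbol\mu$. Otherwise, let α be the power of two in $(\eta\Gamma/40,\ \eta\Gamma/20]$.

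**Two perturbations.** For $a\in\{i,j\}$, let $m_a$ be the largest $n_k$ such that $(a,\alpha,n_k)$ is full at time $t$, and let $m_a=0$ if there is none. There is $\boldsymbol h^a\in[0,1]^K$ with

$$h^a_a=1,\qquad\tfrac\alpha2\boldsymbol h^a\in\mathcal M,\qquad\boldsymbol N^{\mathsf T}\boldsymbol h^a\le(1+\eta)m_a. \tag{10}$$

If $m_a>0$, this follows from Lemma 5 applied to the counter $(a,\alpha,(1+\eta)m_a)$. If $m_a=0$, apply the lemma to $(a,\alpha,\frac12)$. The resulting $\boldsymbol h$ is below $\frac12$ at every sampled arm, so $\boldsymbol h^a=(2\boldsymbol h-1)_+$ satisfies (10) by (3).

**The alternative.** Since $\mu_i-\mu_j\le D_{i,j}$ and $\varepsilon<D_{i,j}$, we have $\Gamma<2D_{i,j}$. By shifting and clipping, there is $\boldsymbol g\in2\mathcal M$ with $0\le\boldsymbol g\le\Gamma$, $g_i=0$ and $g_j=\Gamma$. Split Γ into

$$\Gamma_i=\frac{m_j\Gamma}{m_i+m_j},\qquad\Gamma_j=\frac{m_i\Gamma}{m_i+m_j},$$

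or into equal halves if $m_i=m_j=0$. Set

$$\boldsymbol\lambda=\boldsymbol\mu+\big[(\Gamma_j\boldsymbol h^j)\wedge\boldsymbol g\big]-\big[(\Gamma_i\boldsymbol h^i)\wedge(\Gamma-\boldsymbol g)\big].$$

Then $\lambda_j=\mu_j+\Gamma_j$ and $\lambda_i=\mu_i-\Gamma_i$, so $\lambda_j-\lambda_i=\varepsilon$. By (4) and (10), $\boldsymbol\lambda\in(5+2\Gamma/\alpha)\mathcal M$, and $5+2\Gamma/\alpha\le5+80/\eta\le c-1$.

Both brackets are nonnegative and $0\le\boldsymbol h^a\le1$. Hence

$$\|\boldsymbol\mu-\boldsymbol\lambda\|_{\boldsymbol N}^2\le(1+\eta)\big(m_i\Gamma_i^2+m_j\Gamma_j^2\big).$$

The right side vanishes if $m_im_j=0$, and (9) follows. Otherwise it equals $(1+\eta)\Gamma^2/\sigma^2$, with $\sigma^2=1/m_i+1/m_j$.

**The failed test.** Consider the full counters $(i,\alpha,m_i)$ and $(j,\alpha,m_j)$. If they violate (6), then $\Gamma<\sigma$. If they satisfy it, they form a ready test for which (8) fails, and Lemma 6 gives

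$$(1-\eta/2)\Gamma\le\Gamma-10\alpha<\sigma(z_\delta+z_\rho).$$

Using (7) and $(1-\eta/2)^{-1}\le1+\eta$, we get in both cases

$$\Gamma/\sigma\le(1+\eta)\Big(\sqrt{2\beta(t,\delta)}+\sqrt{2\beta(t,\rho)}\Big).$$

This proves (9) and the theorem. □

## 4 Stopping Problem with Higher-Order Structure

Smoothness is also commonly measured by higher-order differences, such as $|h_a-2h_b+h_{b'}|$. We now determine which local measures admit a result like Theorem 3.

**Definition 4.** A *stencil* is a seminorm ψ on $\mathbb R^m$ that vanishes on constants. For a fixed $p\in[1,\infty)$, a *ψ-model* is a set

$$\mathcal M=\Big\{\boldsymbol h:\sum_ew_e\,\psi(h_{e_1},\dots,h_{e_m})^p\le1\Big\},$$

where $w_e\ge0$ and $e$ ranges over $m$-tuples of arms, with repetitions allowed. The stencil is *of first order* if its kernel is defined by equalities between coordinates.

**Theorem 7.** *For every stencil ψ and exponent $p$, there is a constant $C$ such that the following holds.*

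1. *If ψ is of first order, the conclusion of Theorem 3 holds for every ψ-model, with $c=C/\eta$.*
2. *If it is not, fix $\varepsilon>0$ and $\delta\in(0,1/3)$. For arbitrarily large $K$ and every $c\ge1$, there is a ψ-model on $K$ arms with the following property. For every δ-correct stopping rule, there are $\boldsymbol\mu\in\mathcal M$, a sampling rule and a time $t\le K$ such that*
$$Z^c(\boldsymbol\mu,\boldsymbol N(t))\ge K/C\ \text{ almost surely},\qquad\mathbb P_{\boldsymbol\mu}(\tau\le t)\le3\delta.$$

Thus the linear term in the general thresholds is unavoidable for every higher-order stencil. The lower bound concerns stopping rules that are correct for all sampling rules. It does not constrain an algorithm that only needs to be correct for its own sampling rule.

As in the lower bounds for adaptive regression [Khamaru *et al.*, 2021; Lattimore, 2023], the proof correlates the design with past noise. We first show that any higher-order stencil can express the linear relations needed for this.

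### 4.1 Arithmetic with a Stencil

Fix a reference arm $o$, and call $h_a-h_o$ the *value* of arm $a$.

**Lemma 8.** *Suppose that ψ is not of first order. Given arms $a$ and $b$, one can add three tuples and at most $3m$ new arms so that ψ vanishes on these tuples exactly when the new arms have prescribed values. These values are linear combinations of the values of $a$ and $b$, with coefficients depending only on ψ. One of them is the sum of the two values. The same holds for the difference.*

*Proof.* Choose a set $I$ of coordinates that parametrizes $\ker\psi$. On the kernel, every other coordinate is a linear combination of those in $I$. Its coefficients sum to one, because the kernel contains the constants. As ψ is not of first order, some coordinate $v$ has at least two nonzero coefficients. One of these, say that of $u\in I$, is a number $\nu\notin\{0,1\}$.

Form a tuple with an arm $x$ at position $u$, an arm $y$ at the other positions of $I$, an arm $z$ at position $v$, and new arms elsewhere. Then ψ vanishes on the tuple exactly when

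$$h_z=\nu h_x+(1-\nu)h_y$$

and the new arms equal fixed affine combinations of $h_x$ and $h_y$. Any two of $h_x,h_y,h_z$ determine the third.

Use three such tuples to impose

$$h_a=\nu h_{a'}+(1-\nu)h_o,\qquad h_b=\nu h_o+(1-\nu)h_{b'},\qquad h_r=\nu h_{a'}+(1-\nu)h_{b'}.$$

Given $a$ and $b$, these relations determine the new arms $a',b',r$ in turn, and $h_r=h_a+h_b-h_o$. Given instead $r$ and $b$, they determine new arms $b',a',a$ in turn, which yields the difference. □

### 4.2 Proof of Theorem 7

**First-order stencils.** Let $P$ be a set of pairs whose equalities define $\ker\psi$. The seminorms $\psi(\boldsymbol x)$ and $\big(\sum_{(u,v)\in P}|x_u-x_v|^p\big)^{1/p}$ have the same kernel, so they are equivalent. Every ψ-model therefore satisfies $\mathcal M\subseteq\mathcal M'\subseteq C'\mathcal M$, where $\mathcal M'$ is the model of a graph energy and $C'$ depends only on ψ and $p$. Apply Theorem 3 to $\mathcal M'$.

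**The model.** Suppose now that ψ is not of first order, and let $d$ be large. Start with $o$ and $2d+1$ free arms, whose values we call $\theta,x_1,\dots,x_d,y_1,\dots,y_d$. Use Lemma 8 to add arms with the values

$$y_k+x_k,\qquad y_k-x_k\quad(k\le d),\qquad\theta+\sum_ky_k.$$

Then add an *amplifier*, which computes $2\theta,4\theta,\dots,2^L\theta$ and $-2^L\theta$ for $L=\lceil3\log_2d\rceil$. The number of arms satisfies $3d+1\le K\le16md$. All tuples receive the same weight $w$.

Let $\mathcal M_0\subseteq\mathcal M$ be the subspace on which ψ vanishes for every tuple. It is parametrized by the mean of $o$ and by $(\theta,\boldsymbol x,\boldsymbol y)$. Choose $w$ so large that every point of $c\mathcal M$ is within sup-distance $\zeta=\min(\varepsilon/2,1/200)$ of $\mathcal M_0$.

On $\mathcal M_0$, the value of each amplifier arm, including the auxiliary ones, is a fixed multiple of θ. Let $S_+$ and $S_-$ be the sets of those with positive and negative coefficients. Let $i_\pm\in S_\pm$ have the extreme coefficients, whose absolute values are at least $d^3$. All other arms have values $O(\|(\theta,\boldsymbol x,\boldsymbol y)\|_1)$. For large $d$, this gives:

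(∗) If a problem in $\mathcal M_0$ has $\pm\theta\ge d/4$ and $\|(\theta,\boldsymbol x,\boldsymbol y)\|_1\le2d^3$, then $i_\pm$ is a best arm and all ε-optimal arms lie in $S_\pm$.

**Problems and sampling rules.** For $b\in\{+1,-1\}$, draw $\boldsymbol\mu\in\mathcal M_0$ with $\mu_o=0$ and

$$x_k,y_k\sim\mathcal N(0,d^2),\qquad\theta=b\sum_{k\le d}|\chi_k|,\qquad\chi_k\sim\mathcal N(0,1),$$

where all the Gaussians are independent. Call $\boldsymbol\mu$ *typical* if $|\theta|\ge d/2$ and $\|(\theta,\boldsymbol x,\boldsymbol y)\|_1\le d^3$. This has probability $1-o(1)$.

To each realization we attach the following sampling rule, in which $b$ and $\boldsymbol x$ are constants.

- Pull $o$ exactly $d$ times.
- For each $k$, pull the arm of value $x_k$ and observe $U_k=x_k+\xi_k$. Set $s_k=-b\operatorname{sign}(U_k-x_k)$. Pull the arm of value $y_k+s_kx_k$ and observe $V_k$, with noise $\xi'_k$.
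- Pull the arm of value $\theta+\sum_ky_k$ and observe $W$, with noise $\xi''$.

This takes $t=3d+1$ pulls. Later pulls are arbitrary.

**The evidence is large.** Let $\boldsymbol\mu$ be typical and $\boldsymbol N=\boldsymbol N(t)$. On $\mathcal M_0$, the identity

$$\theta=\Big(\theta+\sum_ky_k\Big)-\sum_k(y_k+s_kx_k)+\sum_ks_kx_k$$

expresses θ through the means of the sampled arms. The $2d+1$ arms pulled once have coefficients $\pm1$, and the coefficient of $o$ is at most $2d$ in absolute value. By Cauchy–Schwarz, θ is $\sqrt{7d}$-Lipschitz on $\mathcal M_0$ for $\|\cdot\|_{\boldsymbol N}$.

Let $\boldsymbol\lambda\in c\mathcal M$ satisfy $\|\boldsymbol\lambda-\boldsymbol\mu\|_{\boldsymbol N}\le\sqrt d/20$, and take $\boldsymbol\lambda^0\in\mathcal M_0$ within sup-distance ζ of it. Then $\|\boldsymbol\lambda^0-\boldsymbol\mu\|_{\boldsymbol N}\le0.06\sqrt d$. Passing from $\boldsymbol\mu$ to $\boldsymbol\lambda^0$ thus changes θ by at most $d/4$, and each $x_k$ and $y_k$ by at most $\sqrt d$. By (∗), $i_b$ is a best arm of $\boldsymbol\lambda^0$, so it is ε-optimal in $\boldsymbol\lambda$. Hence

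$$Z^c(\boldsymbol\mu,\boldsymbol N)\ge d/800\ge K/(12800\,m).$$

**The data do not reveal $b$.** Put

$$\begin{aligned}V'_k&=V_k-s_kU_k=y_k+\xi'_k+b|\xi_k|,\\ W'&=W-\sum_kV'_k=b\sum_k\big(|\chi_k|-|\xi_k|\big)+\xi''-\sum_k\xi'_k.\end{aligned}$$

Apart from the pulls of $o$, which are independent noise, the data are a function of $(\boldsymbol s,W',\boldsymbol U,\boldsymbol V')$ that does not depend on $b$. The signs $\boldsymbol s$ are uniform and independent of $W'$. The law of $W'$ does not depend on $b$, by symmetry of $|\chi_k|-|\xi_k|$.

Given $\boldsymbol\chi$ and the noise, $(\boldsymbol s,W')$ is fixed and $(\boldsymbol U,\boldsymbol V')$ follows a translate of $\mathcal N(0,d^2I)$. The expected length of the translation is at most $\sqrt{3d}$, so removing it changes the joint law by $O(d^{-1/2})$ in total variation. Let $P_+$ and $P_-$ be the laws of the data up to time $t$, averaged over $\boldsymbol\mu$. We have shown that they are at total variation distance $o(1)$.

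By (∗) and δ-correctness,

$$P_+(\tau\le t,\ \text{answer}\notin S_+)\le\delta+o(1),\qquad P_-(\tau\le t,\ \text{answer}\in S_+)\le\delta+o(1).$$

Therefore $P_+(\tau\le t)\le2\delta+o(1)$. For large $d$, some typical $\boldsymbol\mu$, together with its sampling rule, satisfies $\mathbb P_{\boldsymbol\mu}(\tau\le t)\le3\delta$. □

## 5 Algorithm

Algorithm 1 summarizes the rule of Section 3.

**Algorithm 1** VirtualPulls

```
Input: graph energy E, parameters ε, δ, η
Certify every pair (i, j) with D(i, j) ≤ ε
for t = 1, 2, ... do
    Receive (A_t, Y_t) from the sampling rule
    Update the counters of Definition 3
    Certify every pair with a ready test satisfying (8)
    if some arm i has all its pairs certified then output i and stop
end for
```

### 5.1 Sampling Rule

Any sampling rule may be used, including the tracking rule of [Kocák and Garivier, 2021]. To relate (5) to the characteristic time, consider fixed proportions $\boldsymbol\omega$ and the rule

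$$A_{t+1}\in\arg\min_{a:\,\omega_a>0}N_a(t)/\omega_a.$$

It ensures $N_b(t)-1\le\omega_bN_a(t)/\omega_a$ whenever $\omega_a>0$. Summing over $b$ gives $\boldsymbol N(t)\ge(t-K)\boldsymbol\omega$. The evidence is nondecreasing and homogeneous in the allocation, so Theorem 3 yields the following.

**Corollary 1.** *In the setting of Theorem 3, suppose that $\boldsymbol\omega$ attains the supremum defining $T^*_c(\boldsymbol\mu)$. With probability at least $1-\rho$, this sampling rule gives $\tau\le t$ for every $t$ such that*

$$t>K+(1+\eta)^3\,T_c^*(\boldsymbol\mu)\Big(\sqrt{\beta(t,\delta)}+\sqrt{\beta(t,\rho)}\Big)^2.$$

The characteristic time is multiplied by a term logarithmic in $K$. The corollary uses the oracle proportions; we do not analyze how quickly they can be learned.

### 5.2 Stopping Rule

Only finitely many tests can succeed at time $t$. Their targets are at most $t$. Since every estimate is an average of observations, (6) and (8) force

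$$\frac{\eta}{40}\sqrt{\frac2t}\le\alpha\le\frac{\varepsilon+\max_{s\le t}Y_s-\min_{s\le t}Y_s}{5}.$$

The weights depend only on the sequence of arms, so a counter can be computed retrospectively when it first becomes relevant. Each weight requires one convex minimization over the cube. This is a quadratic program for spectral bandits, and a linear program for total-variation or Lipschitz constraints.

## 6 Conclusion and Open Problems

For every graph energy, we constructed a stopping rule that is correct under any sampling rule and has a threshold logarithmic in the number of arms. Its guarantee is stated against a dilated model, and some dilation is necessary. Among stencils, exactly those of first order allow such a guarantee on all their models.

We did not optimize the dilation $86/\eta$. Can the factor in front of $\log(1/\delta)$ be brought to one while the dilation stays bounded? Our proof also uses the evenness of the energy, which excludes one-sided constraints such as monotonicity on a partial order. Which of these admit a logarithmic threshold is a second open question.

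## References

[Choquet, 1954] G. Choquet. Theory of capacities. *Annales de l'Institut Fourier*, 5, 1954.

[Degenne and Koolen, 2019] R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. In *Advances in Neural Information Processing Systems*, 2019.

[Deshpande *et al.*, 2018] Y. Deshpande, L. Mackey, V. Syrgkanis, and M. Taddy. Accurate inference for adaptive linear models. In *International Conference on Machine Learning*, 2018.

[Donoho, 1994] D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

[Edmonds, 1970] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[Garivier and Kaufmann, 2016] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. In *Conference on Learning Theory*, 2016.

[Garivier and Kaufmann, 2019] A. Garivier and E. Kaufmann. Non-asymptotic sequential tests for overlapping hypotheses and application to near optimal arm identification in bandit models. *arXiv:1905.03495*, 2019.

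[Hu and Simchi-Levi, 2026] H. Hu and D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. *arXiv:2611.19772*, 2026.

[Ingster and Suslina, 2003] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[Jedra and Proutiere, 2020] Y. Jedra and A. Proutiere. Optimal best-arm identification in linear bandits. In *Advances in Neural Information Processing Systems*, 2020.

[Kaufmann and Koolen, 2021] E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *Journal of Machine Learning Research*, 22, 2021.

[Khamaru *et al.*, 2021] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright. Near-optimal inference in adaptive linear regression. *arXiv:2107.02266*, 2021.

[Kocák and Garivier, 2021] T. Kocák and A. Garivier. Epsilon best arm identification in spectral bandits. In *International Joint Conference on Artificial Intelligence*, 2021.

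[Lattimore, 2023] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In *Conference on Learning Theory*, 2023.

[Magureanu *et al.*, 2014] S. Magureanu, R. Combes, and A. Proutiere. Lipschitz bandits: Regret lower bounds and optimal algorithms. In *Conference on Learning Theory*, 2014.

[Maz'ya, 2011] V. Maz'ya. *Sobolev Spaces*. Springer, second edition, 2011.

[Thaker *et al.*, 2022] P. K. Thaker, M. Malu, N. Rao, and G. Dasarathy. Maximizing and satisficing in multi-armed bandits with graph information. In *Advances in Neural Information Processing Systems*, 2022.

[Vakili *et al.*, 2021] S. Vakili, J. Scarlett, and T. Javidi. Open problem: Tight online confidence intervals for RKHS elements. In *Conference on Learning Theory*, 2021.

[Valko *et al.*, 2014] M. Valko, R. Munos, B. Kveton, and T. Kocák. Spectral bandits for smooth graph functions. In *International Conference on Machine Learning*, 2014.
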